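\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Qh}{\widehat Q}

\begin{document}
\begin{frontmatter}

\title{Sharp conditions for hierarchical controllability of a one-dimensional wave equation with a moving endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a string with one endpoint moving slower than the waves. A leader and a follower act at the fixed endpoint during two measurable sets of times, which may be disjoint. If the leader acts during an interval, then, for every follower set and every follower penalty, approximate and exact controllability are both equivalent to this interval containing one round trip of a characteristic. For a general leader set, exact controllability requires that almost every ray meet it, and this condition suffices outside a discrete set of penalties. When the endpoint moves outward at constant speed and the two sets cover the time interval, we find the corresponding condition for approximate controllability. It is strictly weaker, and after two round trips it allows leader sets of arbitrarily small measure. An example shows that exceptional penalties do occur.
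\end{abstract}

\end{frontmatter}

\section{Introduction}

A system driven by several agents with different aims calls for a notion of equilibrium, and the usual ones come from the work of Nash \cite{N}, Pareto \cite{P} and von Stackelberg \cite{S}. In Stackelberg's model a \emph{leader} announces a control and a \emph{follower} answers by minimizing its own cost. J.-L. Lions \cite{L} brought this model to boundary control of waves. There the leader has to steer the final state, while the follower tracks a prescribed trajectory. Exact controllability with two followers was later studied by Araruna, Fern\'andez-Cara and da Silva \cite{A1,A2}.

Our starting point is the paper of Jesus \cite{J} (see also \cite{J0}) on a string occupying $0<x<1+kt$, with $0<k<1$, controlled at $x=0$. It formulates the problem both for controls acting at disjoint times and for controls acting together. Approximate controllability is proved there in the second case, when both act during all of $(0,T)$ and
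\begin{equation}\label{old}
T>\frac1k\Big(e^{2k(1+k)/(1-k)^3}-1\Big).
\end{equation}
Oliveira, Jesus and Sousa-Neto \cite{O} extended this to a class of increasing $C^2$ boundaries. They assume a large time and a large follower penalty, and again both controls act at all times.

For a single control much more is known. Sharp times were found by Sun, Li and Lu \cite{SLL}, Sengouga \cite{Se}, Haak and Hoang \cite{HH} and Mokhtari \cite{M}. At the fixed endpoint of the above string the sharp time is $2/(1-k)$. On a fixed interval, time-dependent boundary observation was characterized by Agresti, Andreucci and Loreti \cite{AAL}, and measurable interior observation by Huang and Xiang \cite{HX}.

If the follower acts only at times when the leader does, the leader can cancel it, and the problem reduces to one with a single control. This reduction is lost as soon as the follower has times of its own. That case is the subject of this paper. We prove the following.
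\begin{itemize}
\item Let the boundary be Lipschitz with speed less than one. If the leader acts during one round trip of a characteristic, the system is \emph{exactly} controllable, for every follower set and every penalty. No shorter interval gives even approximate controllability.
\item For the same boundaries and a measurable leader set, a ray condition is necessary for exact controllability. It is sufficient outside a discrete set of penalties.
\item For the boundary $1+kt$, and two sets that cover $(0,T)$, a weaker condition plays the same role for approximate controllability. If $T\ge4/(1-k)^2$, there are leader sets of arbitrarily small measure that work for every penalty. Without the follower this is impossible.
\item Exceptional penalties exist for every $k\in(0,1)$, so they cannot be dropped from the two criteria.
\end{itemize}
The method is to rewrite the coupled adjoint system as a recursion along rays with a compact nonlocal term. This equation satisfies a maximum principle, and its nonlocal term carries information from one ray to its neighbours. The reflection map we use is classical (see \cite{HH,M}). So are the passage from uniqueness to observability by compactness \cite{BLR} and Stampacchia's device of testing on level sets.

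\subsection{Organization of the paper}

Section \ref{s2} sets up the problem and the geometric conditions. Section \ref{s3} computes the follower's response. The controllability theorems are stated and proved in Section \ref{s4}, and Section \ref{s5} describes the optimal leader.

\section{Problem formulation}\label{s2}

Let $\alpha:[0,\infty)\to(0,\infty)$ be Lipschitz, with $\alpha(0)=1$ and $\|\alpha'\|_\infty<1$, and put $\alpha(t)=1$ for $t<0$. The case of \cite{J} is $\alpha(t)=\alpha_k(t)=1+kt$ for $t\ge0$. Fix $T>0$ and set
\[
\Qh=\{(x,t):0<x<\alpha(t),\ 0<t<T\},\qquad \Omega_T=(0,\alpha(T)).
\]
Let $\Sigma_1,\Sigma_2\subset(0,T)$ be measurable, with indicator functions $\chi_1,\chi_2$. Given a leader $w_1\in L^2(\Sigma_1)$ and a follower $w_2\in L^2(\Sigma_2)$, both extended by zero, the state solves
\begin{equation}\label{state}
\left|\begin{array}{l}
u''-u_{xx}=0\quad\text{in }\Qh,\\
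u(0,t)=w_1(t)+w_2(t),\quad u(\alpha(t),t)=0,\\
(u,u')(\cdot,0)=(u_0,u_1)\in L^2(0,1)\times H^{-1}(0,1).
\end{array}\right.
\end{equation}
The final state $(u(T),u'(T))$ lies in $\cX=L^2(\Omega_T)\times H^{-1}(\Omega_T)$. For a penalty $\sigma>0$ and a trajectory $u_d\in L^2(\Qh)$, the follower's cost is
\[
J_2(w_1,w_2)=\frac12\iint_{\Qh}(u-u_d)^2\,dx\,dt+\frac\sigma2\int_{\Sigma_2}w_2^2\,dt .
\]
There are two problems to solve.

\medskip
\noindent\textbf{Problem 1.} For each $w_1$, find the minimizer $w_2=\mathfrak F(w_1)$ of $J_2(w_1,\cdot)$. As in \cite{J}, we call it the Nash equilibrium.

\smallskip
\noindent\textbf{Problem 2.} Decide when the final states produced by the pairs $(w_1,\mathfrak F(w_1))$ fill $\cX$ (\emph{exact controllability}) or are dense in $\cX$ (\emph{approximate controllability}).
\medskip

Define the reflection map $\Phi$ and its inverse $\beta$ by
\[
\Phi(t-\alpha(t))=t+\alpha(t),\qquad\beta=\Phi^{-1}.
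\]
A characteristic leaving $x=0$ at time $t\ge0$ returns there at time $\Phi(t)$. The map $\Phi$ is an increasing bi-Lipschitz bijection of $\mathbb R$ with $\Phi(t)>t$. Hence $\tau_n=\Phi^n(0)$ tends to infinity. For $\alpha=\alpha_k$ and $t\ge-1$,
\begin{equation}\label{aff}
\Phi(t)=qt+\tau_1,\qquad q=\frac{1+k}{1-k},\qquad\tau_1=\frac2{1-k},\qquad\tau_2=\frac4{(1-k)^2}.
\end{equation}

Solutions of \eqref{state} are understood through d'Alembert's formula
\begin{equation}\label{dal}
u(x,t)=F(t-x)-F(\beta(t+x)),\qquad F\in L^2(\beta(0),T).
\end{equation}
The initial data determine $F$ on $(\beta(0),0)$ up to a constant, which does not affect $u$. The relation $F-F\circ\beta=w_1+w_2$ then determines $F$ on $(0,T)$. For $\alpha\in C^2([0,\infty))$ this is the solution by transposition.

The \emph{ray} issued from $\theta\in(0,\tau_1)$ is the sequence $t_n=\Phi^n(\theta)$, $n\ge0$. We count its visits to the leader's set:
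\[
\nu(\theta)=\#\{n\ge0:t_n\in\Sigma_1\},\qquad N=\{\theta\in(0,\tau_1):\nu(\theta)=0\}.
\]
Our two geometric conditions are:
\begin{itemize}
\item[(H1)] $|N|=0$.
\item[(H2)] $|N\cap\omega|=0$ for every open interval $\omega\subset(0,\tau_1)$ on which $\nu\le1$ a.e.
\end{itemize}
Condition (H1) says that almost every ray meets the leader, and it implies (H2). Condition (H2) allows rays to miss the leader, provided that rays meeting it twice accumulate at them. Both conditions fail if $T<\tau_1$, since then $\nu=0$ on $(T,\tau_1)$.

\section{Nash equilibrium}\label{s3}

Functions in $L^2(0,T)$ are extended by zero to $\mathbb R$, and $\lambda=1/\sigma$ throughout. Let $\bar u$ be the solution of \eqref{state} with $w_1=w_2=0$. Let $Uw$ be the solution with zero initial data and boundary value $w$. The operator $U:L^2(0,T)\to L^2(\Qh)$ is bounded, and we put $K=U^*U$.

\begin{theorem}\label{nash}
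For every $\sigma>0$ and $w_1\in L^2(\Sigma_1)$ there is a unique Nash equilibrium. It is characterized by $w_2=-\lambda\chi_2U^*(u-u_d)$, and the total control is
\begin{equation}\label{total}
w_1+w_2=(\Id+\lambda\chi_2K)^{-1}\big(w_1+\lambda\chi_2U^*(u_d-\bar u)\big).
\end{equation}
\end{theorem}

\begin{proof}
The functional $J_2(w_1,\cdot)$ is continuous, coercive and strictly convex, and the stated relation is its Euler equation. Substitute $u=\bar u+U(w_1+w_2)$ to obtain \eqref{total}. The inverse exists because $\chi_2K$ has the same nonzero spectrum as $\chi_2K\chi_2\ge0$.
\end{proof}

The final state is therefore $\bar y+Aw_1$. Here $\bar y\in\cX$ depends on $u_0,u_1,u_d$, while the bounded linear operator $A:L^2(\Sigma_1)\to\cX$ does not. We write $\cR$ for the range of $A$. Exact controllability means $\cR=\cX$, and approximate controllability means $\overline{\cR}=\cX$.

\begin{remark}\label{cover}
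The space $\cR$ consists of the final states of $Uw$ for those $w$ with $w+\lambda\chi_2Kw=0$ outside $\Sigma_1$. It thus depends on $\Sigma_2$ only through $\Sigma_2\setminus\Sigma_1$. If $\Sigma_1\cup\Sigma_2=(0,T)$, we may take $\chi_2\equiv1$ when studying $\cR$.
\end{remark}

We now make $A$ explicit. On $L^2(0,T)$ define $DF=F-F\circ\beta$, so that
\[
D^*j=j-\Phi'\cdot(j\circ\Phi).
\]
The operator $\Id-D$ is nilpotent, so $D$ is invertible, and $UDF$ is given by \eqref{dal}. Its final state is
\[
\Big(F(T-x)-F(\beta(T+x)),\ -\partial_x\big[F(T-x)+F(\beta(T+x))\big]\Big).
\]
As $x$ runs over $\Omega_T$, the points $T-x$ and $\beta(T+x)$ run over two complementary subintervals of $I=(\beta(T),T)$. Moreover $\partial_x:L^2\to H^{-1}$ is onto, and its kernel consists of the constants. The displayed formula therefore defines an isomorphism from
\[
L^2_0(I)=\Big\{h\in L^2(I):\int_Ih=0\Big\}
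\]
onto $\cX$, and it sends constants to zero.

If $T<\tau_1$, then $F=0$ on the nonempty interval $(\beta(T),0)$, so $\overline\cR$ has infinite codimension. If $T\ge\tau_1$, we identify $\cX$ with $L^2_0(I)\subset L^2(0,T)$. With $\Pi$ the orthogonal projection onto this subspace,
\begin{equation}\label{A}
Aw_1=\Pi D^{-1}(\Id+\lambda\chi_2K)^{-1}w_1 .
\end{equation}

\section{On the exact and approximate controllability}\label{s4}

Call a set $S\subset(0,\infty)$ \emph{sparse} if $S\cap[\varepsilon,\infty)$ is finite for every $\varepsilon>0$. In particular, a sparse set is bounded and discrete.

\begin{theorem}\label{T1}
Let $\alpha$ be as in Section \ref{s2}, and let $\Sigma_1,\Sigma_2\subset(0,T)$ be measurable.
\begin{itemize}
\item[(a)] If $\Sigma_1$ contains an interval $(a,\Phi(a))$, the system is exactly controllable for every $\sigma>0$.
\item[(b)] If \textup{(H1)} holds, then $\cR$ is closed and of finite codimension for every $\sigma>0$, and the system is exactly controllable for all $\sigma$ outside a sparse set. If \textup{(H1)} fails, the system is not exactly controllable for any $\sigma>0$.
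\item[(c)] If \textup{(H2)} fails, then $\overline\cR$ has infinite codimension for every $\sigma>0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{C1}
Let $\Sigma_1=(a,b)$. For any $\Sigma_2$ and any $\sigma>0$, approximate and exact controllability are both equivalent to $b\ge\Phi(a)$. For $\alpha=\alpha_k$ this reads
\[
b\ge\frac{(1+k)a+2}{1-k}.
\]
\end{corollary}

\begin{proof}
If $b\ge\Phi(a)$, apply (a). Each ray meets $[a,\Phi(a))$ exactly once. So if $b<\Phi(a)$, then $\nu\le1$ everywhere and $|N|>0$, and (c) applies.
\end{proof}

In the setting of \cite{J}, the corollary replaces \eqref{old} by $T\ge2/(1-k)$. For $k=1/2$ this gives $T\ge4$ in place of $T>2(e^{12}-1)$. The corollary also covers a leader that acts for one round trip and leaves all remaining times to the follower.

\begin{theorem}\label{T2}
Let $\alpha=\alpha_k$ with $0<k<1$, and assume $\Sigma_1\cup\Sigma_2=(0,T)$.
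\begin{itemize}
\item[(a)] If \textup{(H2)} holds, then $\overline\cR$ has finite codimension for every $\sigma>0$, and the system is approximately controllable for all $\sigma$ outside a sparse set.
\item[(b)] Let $T\ge4/(1-k)^2$. Suppose $\Sigma_1\supset E\cup\Phi(E)$, where $E\subset(0,\tau_1)$ meets every open subinterval in positive measure. Then the system is approximately controllable for every $\sigma>0$.
\item[(c)] Let $T=\tau_3$. For every sufficiently small $\sigma>0$ there is a union $\Sigma_1$ of four intervals, depending on $\sigma$ and satisfying \textup{(H1)}, such that the system with $\Sigma_2=(0,T)\setminus\Sigma_1$ is not approximately controllable.
\end{itemize}
\end{theorem}

By Theorem \ref{T1}(c), condition (H2) in Theorem \ref{T2}(a) is also necessary. Since the theorems hold for $T<\tau_1$ by Section \ref{s3}, we assume $T\ge\tau_1$ from now on.

\subsection{The adjoint equation}

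Put $L=D^*KD$. By \eqref{A}, for $h\in L^2_0(I)$ we have $A^*h=j|_{\Sigma_1}$, where $(j,\Psi)$ is the unique solution in $L^2(0,T)^2$ of
\begin{equation}\label{adj0}
D^*j+\lambda L\Psi=h,\qquad D\Psi=\chi_2j .
\end{equation}
To compute $L$, use the coordinates $\xi=t-x$ and $s=\beta(t+x)$ in \eqref{dal}. This gives
\begin{equation}\label{form}
(L\Psi,F)=\frac12\iint_{\substack{s<\xi<\Phi(s)\\ \xi+\Phi(s)<2T}}\big(\Psi(\xi)-\Psi(s)\big)\big(F(\xi)-F(s)\big)\,\Phi'(s)\,ds\,d\xi .
\end{equation}
We have dropped the constraint $t>0$, because the integrand vanishes for $t\le0$. If $F$ is supported in $(0,\beta(T))$, the integrand can be nonzero only for $s<\beta(T)$, and there the constraint $\xi+\Phi(s)<2T$ is automatic. Hence $L\Psi=m\Psi-G\Psi$ on $(0,\beta(T))$, where
\begin{align}
m(t)&=\tfrac12\big(1+\Phi'(t)\big)\big(\Phi(t)-t\big),\notag\\
G\Psi(t)&=\frac12\Phi'(t)\int_t^{\Phi(t)}\Psi\,d\xi+\frac12\int_{\beta(t)}^t\Psi\,\Phi'\,ds .\label{G}
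\end{align}
The function $m$ is bounded above and away from zero. The operator $G$ has a bounded kernel, so it is compact and takes values in $L^\infty$. The total mass of this kernel at $t$, negative times included, is $m(t)$.

Let $Z$ be the space of $j\in L^2(0,T)$ such that
\begin{equation}\label{adj}
\Phi'\cdot(j\circ\Phi)=j+\lambda(m\Psi-G\Psi)\quad\text{on }(0,\beta(T)),\qquad\Psi=D^{-1}(\chi_2j).
\end{equation}
The map $h\mapsto j$ defined by \eqref{adj0} is an isomorphism from $L^2(I)$ onto $Z$. Test \eqref{adj0} against $F=1_{(0,T)}$ and use \eqref{form}. It follows that $L^2_0(I)$ corresponds to the hyperplane $Z_0\subset Z$ defined by
\begin{equation}\label{mean}
\int_0^{\tau_1}\Big(j(t)+\frac\lambda2(\tau_1-t)\Psi(t)\Big)dt=0 .
\end{equation}
By duality and the closed range theorem, we obtain three facts:
\begin{itemize}
\item The codimension of $\overline\cR$ is the dimension of $\{j\in Z_0:j|_{\Sigma_1}=0\}$.
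\item $\cR$ is closed if and only if the restriction map $Z_0\to L^2(\Sigma_1)$ has closed range.
\item $\cR=\cX$ if and only if this restriction map is bounded below.
\end{itemize}

\begin{lemma}\label{volt}
For $\lambda\in\mathbb C$ and $f\in L^2(0,\tau_1)$, equation \eqref{adj} has a unique solution $j=P_\lambda f$ equal to $f$ on $(0,\tau_1)$. The operator $P_\lambda$ is bounded and is an entire function of $\lambda$.
\end{lemma}

\begin{proof}
Suppose that $j$, and hence $\Psi$, is known on $(0,\tau_n)$. Let $\tau_n<t<\min(\tau_{n+1},T)$. Evaluate \eqref{adj} at $\beta(t)$, divide by $\Phi'(\beta(t))$, and use $\Psi=\chi_2j+\Psi\circ\beta$. This gives
\[
j(t)+\frac\lambda2\int_{\tau_n}^t\chi_2j\,d\xi=e(t),
\]
where $e$ is a bounded linear function of $j|_{(0,\tau_n)}$ and is affine in $\lambda$. This Volterra equation has an entire resolvent. Finitely many such steps cover $(0,T)$.
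\end{proof}

We next write \eqref{adj} along rays. Let $d_n=(\Phi^n)'(\theta)$ and $O_n=\{\theta\in(0,\tau_1):t_n<T\}$, an interval that is empty for large $n$. Define
\begin{gather*}
X_n=d_nj(t_n),\qquad\Psi_n=\Psi(t_n),\qquad\kappa_n=\chi_2(t_n)/d_n\qquad\text{on }O_n,\\
\mu_n=d_nm(t_n),\qquad g_n=d_n\,(G\Psi)(t_n)\qquad\text{on }O_{n+1}.
\end{gather*}
Then $X_0=f$, $\Psi_{-1}=0$, and \eqref{adj} becomes
\begin{equation}\label{rec}
\Psi_n=\Psi_{n-1}+\kappa_nX_n,\qquad X_{n+1}=X_n+\lambda(\mu_n\Psi_n-g_n).
\end{equation}
Each map $f\mapsto g_n$ is compact and entire in $\lambda$. Let $(Y_n,z_n)$ solve the recursion without the terms $g_n$:
\[
Y_0=1,\quad z_{-1}=0,\qquad z_n=z_{n-1}+\kappa_nY_n,\qquad Y_{n+1}=Y_n+\lambda\mu_nz_n .
\]
These are polynomials in $\lambda$ with bounded nonnegative coefficients. For $\lambda\ge0$ we have $1\le Y_n\le Y_{n+1}$.

\begin{lemma}\label{vc}
For $\lambda\ge0$, the solution $j=P_\lambda f$ satisfies
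\begin{equation}\label{X}
X_n=Y_n\Big(f-\lambda\sum_{i<n}\eta_i\Big),\qquad
\eta_n=\frac{Y_ng_n-\lambda\mu_n\sum_{i<n}z_ig_i}{Y_nY_{n+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $W_n=X_nz_n-Y_n\Psi_n$. Then $W_0=0$ and
\[
W_{n+1}=X_{n+1}z_n-Y_{n+1}\Psi_n=W_n-\lambda z_ng_n .
\]
Therefore
\[
Y_nX_{n+1}-X_nY_{n+1}=-\lambda\mu_nW_n-\lambda Y_ng_n=-\lambda Y_nY_{n+1}\eta_n .
\]
Divide by $Y_nY_{n+1}$ and sum.
\end{proof}

We use the analytic Fredholm theorem \cite[Theorem VI.14]{RS} in the following form. Let $C_\lambda$ be a holomorphic family of compact operators on a connected complex neighbourhood of $[0,\infty)$. Since $\Id-\lambda C_\lambda$ is invertible at $\lambda=0$, it is invertible outside a set without accumulation points in that neighbourhood. The exceptional values of $\sigma=1/\lambda>0$ thus form a sparse set.

\subsection{Proof of Theorem \ref{T1}}

\emph{Part (b).} On $\{\nu\ge1\}$ let $r(\theta)$ be the first index with $t_r\in\Sigma_1$, and set
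\begin{equation}\label{C}
C_\lambda f=\sum_{i<r(\theta)}\eta_i .
\end{equation}
Near each $\lambda_0\ge0$ the $Y_n$ stay away from zero, uniformly in $\theta$. Hence $C_\lambda$ is compact and holomorphic near $[0,\infty)$. If (H1) holds, \eqref{X} gives $f-\lambda C_\lambda f=X_r/Y_r$ a.e. on $(0,\tau_1)$, so
\[
\|f-\lambda C_\lambda f\|_{L^2(0,\tau_1)}\le c(\lambda)\,\|P_\lambda f\|_{L^2(\Sigma_1)} .
\]
Consequently the restriction map has closed range and finite-dimensional kernel on $Z$, and therefore on $Z_0$. It is bounded below whenever $\Id-\lambda C_\lambda$ is invertible. This proves the first assertion.

Now suppose $|N|>0$ and take $f\in L^2(N)$. Then $f(\theta)=0$ whenever $t_n\in\Sigma_1$ for some $n$. By \eqref{X}, the map $f\mapsto(P_\lambda f)|_{\Sigma_1}$ is compact on $L^2(N)$. It cannot be bounded below on the infinite-dimensional space $\{f\in L^2(N):P_\lambda f\in Z_0\}$, so $\cR\ne\cX$.

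\medskip
\emph{Part (a).} Condition (H1) holds, so $\cR$ is closed. It remains to show that a function $j\in Z$ vanishing on $(a,\Phi(a))$ is zero. For $a=0$ this is Lemma \ref{volt}. Let $0<a\le\beta(T)$, and note that $\Psi=\Psi\circ\beta$ on $(a,\Phi(a))$.

For $c>0$ put $V_c=\{t\in(0,a):\Psi(t)\ge c\}$. The function $D1_{V_c}$ vanishes on $(\Phi(a),T)$. At a point of $(0,a)$ where it is nonzero, it has the strict sign of $D\Psi=\chi_2j$, and hence that of $j$. Since $j=0$ on $(a,\Phi(a))$, we get $(D^*j,1_{V_c})=(j,D1_{V_c})\ge0$. By \eqref{adj},
\begin{equation}\label{level}
\int_{V_c}(m\Psi-G\Psi)\,dt\le0\qquad\text{for every }c>0 .
\end{equation}
As $G\Psi$ is bounded, \eqref{level} forces $|V_c|=0$ for large $c$. Thus $M=\operatorname{ess\,sup}_{(0,a)}\Psi$ is finite.

Suppose $M>0$. Then $\Psi\le M$ a.e. on $(-\infty,\Phi(a))$. By \eqref{G} there is $\delta>0$ such that
\begin{equation}\label{gap}
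mM-G\Psi\ge\delta e\quad\text{on }(0,a),\qquad e(t)=\int_{\beta(t)}^{\Phi(t)}(M-\Psi)\,d\xi\ge0 .
\end{equation}
We claim that $|V_M|=0$. Otherwise \eqref{level} and \eqref{gap} give $e=0$ a.e. on $V_M$. That is, for almost every $t\in V_M$ we have $\Psi=M$ a.e. on $(\beta(t),\Phi(t))$. Choosing $t$ close to $t_*=\operatorname{ess\,inf}V_M$, we find that $\Psi=M$ a.e. on a left neighbourhood of $t_*$. If $t_*>0$, this contradicts the definition of $t_*$. If $t_*=0$, it contradicts $\Psi=0$ on $(-\infty,0)$.

Hence $\Psi<M$ a.e. on $(-\infty,a)$, and the continuous function $e$ has a positive minimum $e_0$ on $[0,a]$. For $c<M$ close to $M$, the set $V_c$ has positive measure, and on it
\[
m\Psi-G\Psi\ge\delta e_0-\|m\|_\infty(M-c)>0 .
\]
This contradicts \eqref{level}. So $\Psi\le0$ on $(0,a)$. The same argument applied to $-j$ gives $\Psi=0$ on $(0,a)$, and hence on $(0,\Phi(a))$.

Equation \eqref{adj} now reads $j=\Phi'\cdot(j\circ\Phi)$ on $(0,a)$. Iterating it shows that $j=0$ on $(0,\Phi(a))$, which contains $(0,\tau_1)$. Lemma \ref{volt} gives $j=0$.

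\medskip
\emph{Part (c).} Let $\omega$ be an open interval with $\nu\le1$ a.e. on $\omega$ and $|\omega\cap N|>0$. At most one ray passes through $T$. After shrinking $\omega$, we may therefore assume that each $\omega_n=\Phi^n(\omega)$ is either contained in $(0,T)$ or disjoint from it. Let $\widehat\omega$ be the union of those contained in $(0,T)$. If $j\in L^2(\widehat\omega)$, then $\Psi=D^{-1}(\chi_2j)$ also vanishes outside $\widehat\omega$. Consider the operator
\[
\mathcal Mj=\Big((D^*j+\lambda L\Psi)|_{\widehat\omega\cap(0,\beta(T))},\ j|_{\widehat\omega\cap\Sigma_1}\Big),\qquad j\in L^2(\widehat\omega),
\]
with values in the product of the two corresponding $L^2$ spaces. Let $\mathcal M_0$ be the same operator with $L\Psi$ replaced by $m\Psi$.

The operator $\mathcal M_0$ acts ray by ray, and it is onto. Indeed, first solve the inhomogeneous recursion with $X_0=0$. Each ray carries at most one prescribed value on $\Sigma_1$, and we match it by adding a multiple of $(Y_n)$, which is possible because $Y_n\ge1$. The kernel of $\mathcal M_0$ is infinite-dimensional, since it contains $X_n=Y_nf$ for every $f\in L^2(\omega\cap N)$.

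The difference $\mathcal M-\mathcal M_0$ is compact, and compact perturbations preserve the semi-Fredholm property and the index \cite[Theorem IV.5.26]{K}. So $\ker\mathcal M$ is infinite-dimensional. It remains so after we impose \eqref{mean} and the finitely many conditions
\[
\int_{\omega_n}\Psi=\int_{\omega_n}\Psi\,\Phi'=0\qquad(\omega_n\subset\widehat\omega).
\]
Take such a $j$, and let $t\in(0,\beta(T))\setminus\widehat\omega$. None of $\beta(t)$, $t$, $\Phi(t)$ lies in $\widehat\omega$. Thus both integrals in \eqref{G} run over whole intervals $\omega_n$, and they vanish. The other terms of \eqref{adj} vanish at $t$ too. Hence $j\in Z_0$ and $j|_{\Sigma_1}=0$. \qed

\subsection{Proof of Theorem \ref{T2}, parts (a) and (b)}

By Remark \ref{cover} we take $\chi_2\equiv1$. From now on $m$ stands for $m(\theta)=\frac{1+q}2\big((q-1)\theta+\tau_1\big)$. By \eqref{aff} and \eqref{G},
\[
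\kappa_n=q^{-n},\qquad\mu_n=q^{2n}m,\qquad G\Psi(t)=\frac q2\int_{\beta(t)}^{\Phi(t)}\Psi\,d\xi .
\]
So $Y_n$ and $z_n$ are polynomials in $\lambda m$. Also $g_n\in H^1(O_{n+1})$, with
\begin{equation}\label{dg}
g_n'=\frac{q^{2n}}2\big(q^2\Psi_{n+1}-\Psi_{n-1}\big).
\end{equation}

\emph{Part (a).} Call an expression a \emph{remainder} if it is a linear combination of the $g_i$ whose coefficients are holomorphic $L^\infty$-valued functions of $\lambda$ near $[0,\infty)$. A remainder is a compact operator of $f$, holomorphic in $\lambda$.

By \eqref{rec}, $\Psi_n-z_nf$ is $\lambda$ times a remainder. By \eqref{dg}, so is $g_n'-\mu_n\gamma_nf$, where
\[
\gamma_n=\frac{q^2z_{n+1}-z_{n-1}}{2m}.
\]
For $\lambda\ge0$ these coefficients are positive and nondecreasing in $n$, because
\[
\gamma_0\ge\frac{q^2}{2m},\qquad\gamma_n-\gamma_{n-1}=\frac{q^{1-n}(Y_{n+1}-Y_{n-1})}{2m}\ge0\quad(n\ge1).
\]
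The coefficients of the $g_i$ in $\eta_n$ are rational functions of $\lambda m$, so their $\theta$-derivatives contain a factor $\lambda$. Hence $\eta_n\in H^1(O_{n+1})$ and
\[
\eta_n'=b_nf+\lambda R_n,
\]
where $R_n$ is a remainder. Using $\lambda\mu_iz_i=Y_{i+1}-Y_i$ and the monotonicity of $\gamma_n$, we find
\begin{equation}\label{b}
b_n=\frac{\mu_n}{Y_nY_{n+1}}\Big(Y_n\gamma_n-\sum_{i<n}(Y_{i+1}-Y_i)\gamma_i\Big)\ge\frac{\mu_n\gamma_n}{Y_nY_{n+1}} .
\end{equation}
Thus, for each $\lambda\ge0$, $b_n$ has a positive lower bound independent of $\theta$.

For $r<l$ let $E_{rl}=\{\theta:t_r\in\Sigma_1,\ t_l\in\Sigma_1\}$. Let $\Gamma_{rl}$ be the set of points of $O_l$ all of whose neighbourhoods meet $E_{rl}$ in positive measure. We claim that almost every $\theta\in N$ lies in some $\Gamma_{rl}$.

To see this, consider the points having a neighbourhood on which $\nu\le1$ a.e. They form a countable union of intervals, which meets $N$ in a null set by (H2). There are only finitely many pairs $(r,l)$. So for any other point there is one pair such that all its neighbourhoods meet $E_{rl}$ in positive measure. That point lies in $\overline{O_l}$, and hence in $\Gamma_{rl}$ unless it is an endpoint of $O_l$. This proves the claim.

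For almost every $\theta\in N$, choose the lexicographically first pair with $\theta\in\Gamma_{rl}$. Extend the definition \eqref{C} to $N$ by
\[
C_\lambda f=-\sum_{n=r}^{l-1}R_n\Big/\sum_{n=r}^{l-1}b_n .
\]
By \eqref{b}, $C_\lambda$ is a compact operator on $L^2(0,\tau_1)$, holomorphic near $[0,\infty)$.

Now let $\lambda>0$ and suppose that $j=P_\lambda f$ vanishes on $\Sigma_1$. On $\{\nu\ge1\}$, formula \eqref{X} gives $f=\lambda C_\lambda f$. On $E_{rl}$ we have $X_r=X_l=0$ a.e., so the same formula gives $\sum_{n=r}^{l-1}\eta_n=0$ a.e. on $E_{rl}$. This sum is in $H^1(O_l)$. By continuity it vanishes on $\Gamma_{rl}$, and therefore its derivative vanishes a.e. on $\Gamma_{rl}$. That is, $f=\lambda C_\lambda f$ on $N$ as well.

Hence $f\in\ker(\Id-\lambda C_\lambda)$. This kernel is always finite-dimensional, and it is trivial for $\sigma$ outside a sparse set.

\medskip
\emph{Part (b).} Let $j\in Z$ vanish on $\Sigma_1$. On $E$ we have $\Psi_0=X_0=0$ and $X_1=0$, so $g_0=0$ a.e. on $E$ by \eqref{rec}. By continuity, $g_0=0$ on all of $(0,\tau_1)$. Then \eqref{dg} gives $\Psi_1=0$, while \eqref{rec} gives $\Psi_1=z_1f$ with $z_1\ge1$. Thus $f=0$, and so $j=0$. \qed

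\begin{remark}
In part (b) one can take $E$ open and dense with arbitrarily small measure, and then $|E\cup\Phi(E)|=(1+q)|E|$ is arbitrarily small. The follower is essential for this. If $\Sigma_2=\emptyset$, then $X_n=f$ for all $n$, so approximate controllability requires (H1), and hence $|\Sigma_1|\ge\tau_1$. The time in (b) is also the least one that allows arbitrarily small leader sets. Indeed, if $\tau_1\le T<\tau_2$, then (H2) forces $\Sigma_1$ to contain almost all of $(\beta(T),\tau_1)$.
\end{remark}

\subsection{Proof of Theorem \ref{T2}, part (c)}

Let $T=\tau_3$, and keep $\chi_2\equiv1$. We construct a set $\Sigma_1$ and a nonzero $j\in Z_0$ vanishing on it.

\medskip
\emph{Step 1: a boundary value problem.} Write $y=g_0$ and $v=g_1/q$. By \eqref{dg} and the formula for $G$,
\begin{gather}
y'=\frac{q^2}2\Psi_1,\qquad v'=\frac q2\big(q^2\Psi_2-\Psi_0\big),\label{ode}\\
y(0)=\frac q2\int_0^{\tau_1}\Psi_0\,d\theta,\qquad v(0)=y(\tau_1),\qquad\int_0^{\tau_1}(2\sigma+\tau_1-\theta)\Psi_0\,d\theta=0 ,\label{bc}
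\end{gather}
where the last condition is \eqref{mean}. Conversely, \eqref{ode} and the first two conditions in \eqref{bc} imply $y=G\Psi$ and $v=(G\Psi)\circ\Phi$. So any solution of \eqref{rec}, \eqref{ode}, \eqref{bc}, with $g_0=y$ and $g_1=qv$, gives an element of $Z_0$.

Put $\theta_1=0$ and fix $\theta_2\in(0,\tau_1)$. For parameters $c_1,c_2>0$ and small $\sigma$, define
\[
B=\bigcup_{i=1}^2\Big(\theta_i,\ \theta_i+\frac{2c_i\sigma^2}{q^2m(\theta_i)}\Big),\qquad\Sigma_1=B\cup\Phi^2\big((0,\tau_1)\setminus\overline B\big).
\]
This is a union of four intervals, and $\nu=1$ a.e. We need $X_0=0$ on $B$ and $X_2=0$ off $B$. Below, $O(\cdot)$ denotes a linear form in $(y,v)$ whose coefficients have the stated order, uniformly in $\theta$.

On $B$, the condition $X_0=0$ and \eqref{rec} give
\[
\Psi_0=0,\qquad\Psi_1=-\lambda y/q,\qquad\Psi_2=-\lambda^2my/q+O(\lambda).
\]
Hence $y'=O(\lambda)$ and $v'=-\frac{q^2}2\lambda^2my+O(\lambda)$. Rescaling $\theta-\theta_i$ by $\sigma^2$, we see that crossing the $i$th interval of $B$ sends $(y,v)$ to $(y,v-c_iy)+O(\sigma)$.

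Off $B$, the condition $X_2=0$ and \eqref{rec} give $\Psi_2=\Psi_1$ and
\[
m\Psi_0+\sigma\big((q+1)\Psi_0-q\Psi_1\big)=y,\qquad qm\Psi_1+\sigma(\Psi_1-\Psi_0)=v .
\]
So $\Psi_0=y/m+O(\sigma)$ and $\Psi_1=v/(qm)+O(\sigma)$. Introduce the variable
\[
s=\int_0^\theta\frac{q\,d\xi}{2m(\xi)}\in[0,s_*],\qquad s_*=\frac{q\log q}{q^2-1},
\]
and let $s_2$ correspond to $\theta_2$. With dots denoting $d/ds$, system \eqref{ode} becomes $\dot y=v+O(\sigma)$, $\dot v=qv-y+O(\sigma)$.

Solve this linear system from $(y,v)(0)=(1,v_0)$. Let $\Delta_\sigma(v_0,c_1,c_2)\in\mathbb R^3$ be the vector of defects in the three conditions \eqref{bc}. It is continuous in the parameters. As $\sigma\to0$ it converges locally uniformly to the defect $\Delta_0$ of the following problem for a continuous $y$ with $y(0)=1$:
\begin{gather}
\ddot y-q\dot y+y=0\quad\text{on }(0,s_2)\text{ and on }(s_2,s_*),\label{lim}\\
\dot y(0+)=v_0-c_1,\qquad\dot y(s_2+)-\dot y(s_2-)=-c_2\,y(s_2),\label{jump}\\
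y(0)=\int_0^{s_*}y\,ds,\qquad\int_0^{s_*}(\tau_1-\theta(s))\,y\,ds=0,\label{mom}
\end{gather}
and $v_0=y(s_*)$. The three defects are those of \eqref{mom} and of this last relation.

\medskip
\emph{Step 2: solving the limit problem.} For a solution of $\ddot y-q\dot y+y=0$, the quotient $\varrho=\dot y/y$ satisfies $\dot\varrho=-\varrho^2+q\varrho-1$. To go from $0$ to $-\infty$ it needs the time
\[
\int_0^\infty\frac{d\varrho}{\varrho^2+q\varrho+1}\ge\int_0^\infty\frac{d\varrho}{(\varrho+q)(\varrho+1/q)}=2s_* .
\]
This has two consequences. A solution with $y(0)>0$ and $\dot y(0)\ge0$ stays positive on $[0,s_*]$. By Rolle's theorem, a nontrivial solution has at most one zero in $[0,s_*]$.

The continuous functions satisfying \eqref{lim} form a three-dimensional space, so some $y\not\equiv0$ among them satisfies \eqref{mom}. We claim that for every such $y$ the values $y(0)$, $y(s_2)$, $y(s_*)$ are nonzero and alternate in sign.

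If not, $y$ changes sign at most once. By the second condition in \eqref{mom} it does change sign. After replacing $y$ by $-y$ if necessary, there is then $\bar s\in(0,s_*)$ with $y\ge0$ on $[0,\bar s]$ and $y\le0$ on $[\bar s,s_*]$. By \eqref{mom},
\[
(\tau_1-\theta(\bar s))\,y(0)=-\int_0^{s_*}\big(\theta(\bar s)-\theta(s)\big)\,y\,ds<0 .
\]
This contradicts $y(0)\ge0$ and proves the claim.

It follows that \eqref{lim} and \eqref{mom} have exactly one solution with $y(0)=1$, and it satisfies $y(s_2)<0<y(s_*)$. Put $v_0=y(s_*)$ and define $c_1,c_2$ by \eqref{jump}. We check that both are positive.

Since $y$ vanishes in $(0,s_2)$, we have $\dot y(0+)<0$, and so $c_1>0$. The smooth continuation $\tilde y$ of $y|_{[0,s_2]}$ has its only zero in $(0,s_2)$, so $\tilde y(s_*)<0$. Thus $y-\tilde y$ vanishes at $s_2$ and is positive at $s_*$. It has no other zero in $[s_2,s_*]$, so its right derivative at $s_2$ is positive. As $y(s_2)<0$, this gives $c_2>0$.

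\medskip
\emph{Step 3: perturbation.} Because $y(s_2)\ne0$, the three quantities
\[
v_0,\qquad\dot y(0+),\qquad\dot y(s_2+)-\dot y(s_2-)
\]
are local coordinates near the parameter point just found. In these coordinates $\Delta_0$ is an affine map of $\mathbb R^3$. By Step 2 it has exactly one zero, so it is invertible. Its Brouwer degree on a small ball about this zero is therefore $\pm1$.

By uniform convergence, $\Delta_\sigma$ has a zero in that ball for every small $\sigma$, with $c_1,c_2>0$. The resulting $j\in Z_0$ vanishes on $\Sigma_1$. It is nonzero because $(G\Psi)(0)=y(0)=1$. \qed

\section{Optimality system for the leader}\label{s5}

For completeness we identify the leader of least norm. The argument is the convex duality used in \cite{L,J}, and it now covers exact targets as well. In this section $\alpha\in C^2([0,\infty))$, and $A$ is regarded as a map into $\cX$.

For $y=(y^0,y^1)\in\cX$ and $\zeta=(\zeta^0,\zeta^1)\in H^1_0(\Omega_T)\times L^2(\Omega_T)$, put
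\[
[y,\zeta]=\langle y^1,\zeta^0\rangle-(y^0,\zeta^1).
\]
Suppose that $\varphi''-\varphi_{xx}=\psi$ in $\Qh$, that $\varphi$ vanishes on the lateral boundary, and that $(\varphi,\varphi')(T)=\zeta$. For $u=Uw$, Green's formula gives
\begin{equation}\label{green}
[(u(T),u'(T)),\zeta]=\int_0^Tw\,\varphi_x(0,t)\,dt-\iint_{\Qh}u\psi\,dx\,dt .
\end{equation}
Taking $\zeta=0$ identifies $U^*$. The follower is therefore $w_2=-\lambda\chi_2\,p_x(0,\cdot)$, where $p''-p_{xx}=u-u_d$ and $p$ has zero lateral and final data.

For general $\zeta$, couple $\varphi$ to
\begin{equation}\label{couple}
\psi=-\lambda\,U\big(\chi_2\,\varphi_x(0,\cdot)\big).
\end{equation}
The coupled system has a unique solution, because $\Id+\lambda K\chi_2$ is invertible. Formulas \eqref{total} and \eqref{green} then yield
\[
[Aw_1,\zeta]=\int_{\Sigma_1}w_1\,\varphi_x(0,t)\,dt .
\]

\begin{theorem}
Let $(u^0,u^1)\in\cX$. Assume either approximate controllability and $\rho_0,\rho_1>0$, or exact controllability and $\rho_0,\rho_1\ge0$. Among the leaders for which
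\[
\|u(T)-u^0\|_{L^2}\le\rho_0,\qquad\|u'(T)-u^1\|_{H^{-1}}\le\rho_1,
\]
there is exactly one of least $L^2(\Sigma_1)$ norm. It is $w_1=\varphi_x(0,\cdot)|_{\Sigma_1}$, where $\varphi$ is coupled by \eqref{couple} and has as final data the unique minimizer of
\[
\Theta(\zeta)=\frac12\int_{\Sigma_1}\varphi_x(0,t)^2\,dt+\rho_1\|\zeta^0\|_{H^1_0}+\rho_0\|\zeta^1\|_{L^2}-[(u^0,u^1)-\bar y,\zeta].
\]
\end{theorem}

\begin{proof}
Write $d=(u^0,u^1)-\bar y$, $\pi(\zeta)=\rho_1\|\zeta^0\|+\rho_0\|\zeta^1\|$ and $A'\zeta=\varphi_x(0,\cdot)|_{\Sigma_1}$. A leader $v$ is admissible if and only if $[d-Av,\cdot\,]\le\pi$.

The functional $\Theta$ is continuous, and it is strictly convex because $A'$ is injective. In the exact case it is coercive because $A'$ is bounded below. In the approximate case, choose $v$ with $[d-Av,\cdot\,]\le\pi/2$. Then $\Theta\ge\frac12\pi-\frac12\|v\|^2$, so $\Theta$ is again coercive.

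Let $\zeta$ be the minimizer and put $w_1=A'\zeta$. The optimality condition says that $[d-Aw_1,\cdot\,]\le\pi$, with equality at $\zeta$. So $w_1$ is admissible, and every admissible $v$ satisfies
\[
(v-w_1,w_1)=\pi(\zeta)-[d-Av,\zeta]\ge0 .
\]
Hence $\|v\|^2\ge\|w_1\|^2+\|v-w_1\|^2$.
\end{proof}

\begin{remark}
The necessity of (H2) holds for all the boundaries and sets considered here. Its sufficiency outside a sparse set of penalties has been proved only for $\alpha=\alpha_k$ and $\Sigma_1\cup\Sigma_2=(0,T)$, where the positivity \eqref{b} is available. We leave open its extension to other boundaries.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AAL} A. Agresti, D. Andreucci, P. Loreti, Alternating and variable controls for the wave equation, ESAIM Control Optim. Calc. Var. 26 (2020), 38.

\bibitem{A1} F. D. Araruna, E. Fern\'andez-Cara, L. C. da Silva, Hierarchic control for the wave equation, J. Optim. Theory Appl. 178 (2018), 264--288.

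\bibitem{A2} F. D. Araruna, E. Fern\'andez-Cara, L. C. da Silva, Hierarchical exact controllability of hyperbolic equations and Dunford--Pettis' theorem, Adv. Differential Equations 28 (2023), 505--536.

\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.

\bibitem{HH} B. H. Haak, D.-T. Hoang, Exact observability of a 1D wave equation on a non-cylindrical domain, arXiv:1705.10652.

\bibitem{HX} B. Huang, S. Xiang, Observable symmetry for spacetime observability of wave equations on the interval, arXiv:2609.27507.

\bibitem{J0} I. P. de Jesus, Hierarchical control for the wave equation with a moving boundary, J. Optim. Theory Appl. 171 (2016), 336--350.

\bibitem{J} I. P. de Jesus, Approximate controllability for a one-dimensional wave equation with the fixed endpoint control, J. Differential Equations 263 (2017), 5175--5188; arXiv:2501.06672.

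\bibitem{K} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

\bibitem{L} J.-L. Lions, Hierarchic control, Proc. Indian Acad. Sci. Math. Sci. 104 (1994), 295--304.

\bibitem{M} Y. Mokhtari, On boundary controllability and stabilizability of the 1D wave equation in non-cylindrical domain, arXiv:2003.02747.

\bibitem{N} J. Nash, Non-cooperative games, Ann. of Math. 54 (1951), 286--295.

\bibitem{O} P. P. A. Oliveira, I. P. de Jesus, G. R. de Sousa-Neto, Theoretical analysis of a multi-objective controllability problem for the linear wave equation on a non-cylindrical domain, arXiv:2503.23522.

\bibitem{P} V. Pareto, Cours d'\'economie politique, Rouge, Lausanne, 1896.

\bibitem{RS} M. Reed, B. Simon, Methods of Modern Mathematical Physics I: Functional Analysis, Academic Press, 1980.

\bibitem{Se} A. Sengouga, Observability and controllability of the 1-d wave equation in domains with moving boundary, arXiv:1702.04818.

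\bibitem{S} H. von Stackelberg, Marktform und Gleichgewicht, Springer, 1934.

\bibitem{SLL} H. Sun, H. Li, L. Lu, Exact controllability for a string equation in domains with moving boundary in one dimension, Electron. J. Differential Equations 2015, No. 98, 1--7.

\end{thebibliography}
\end{document}
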